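\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{All but Exponentially Few Convex Functions Have Nearly Unique Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

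\begin{document}
\maketitle

\begin{abstract}
Planiden and Wang proved that a generic convex function on $\R^n$ has a unique minimizer. Neither Baire category nor porosity assigns a proportion to the exceptions. This paper determines that proportion. We divide the proximal mappings that satisfy a fixed bound at the origin into as few cells of diameter at most $\epsilon$ as possible, in a weighted uniform metric. The fraction of cells containing a function with no minimizer, or with two minimizers at least $\delta$ apart, is $\exp(-(I_\delta+o(1))\epsilon^{-n})$, and $I_\delta$ is of exact order $\delta^n$. An upper bound of the same form holds among arbitrarily small perturbations of any given convex function. Generic uniqueness and $\sigma$-porosity of the exceptional set follow.
\end{abstract}

\section{Introduction}\label{sec:intro}

A convex function may have no minimizer or many, but both cases are exceptional. Following the work of Wang \cite{wang} on monotone operators, Planiden and Wang \cite{pw} showed that in the space $\cP$ of proximal mappings on $\R^n$, those with exactly one fixed point form a generic set. They later proved a version for the functions themselves, and found that the strongly convex functions are only of first category \cite{pw2}. Beer and Lucchetti \cite{bl} had obtained generic well-posedness in the epi-distance topology. The strongest results of this kind known to us replace category by porosity: see Ioffe, Lucchetti and Revalski \cite{ilr} for continuous convex functions, Ioffe and Lucchetti \cite{il} for convex programs, and Bargetz, Reich and Thimm \cite{brt} for nonexpansive mappings on unbounded domains. It is also classical that almost every linear perturbation of a fixed convex function has at most one minimizer; see \cite{dl}.

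These results do not say what fraction of all convex functions is exceptional. We answer that question by counting in the manner of Kolmogorov and Tikhomirov \cite{kt}. Give $\cP$ a weighted uniform metric that induces the topology of \cite{pw}, and divide the compact set $\{T\in\cP:\|T0\|\le M\}$ into the least possible number of cells of diameter at most $\epsilon$. Let $\cE_\delta$ consist of the proximal mappings of the functions that have no minimizer, or two minimizers at least $\delta$ apart. The exceptional set of \cite{pw} is $\bigcup_k\cE_{1/k}$. Our main result, Theorem \ref{main}, is that the fraction $p_\epsilon(\cE_\delta)$ of cells meeting $\cE_\delta$ satisfies
\[
\lim_{\epsilon\to0}\epsilon^n\log p_\epsilon(\cE_\delta)=-I_\delta,\qquad c\delta^n\le I_\delta\le C\delta^n\qquad(0<\delta\le1),
\]
with positive constants $c,C$. Theorem \ref{local} gives an upper bound of this form among the proximal averages that perturb any prescribed function. It implies the theorem of \cite{pw} and its $\sigma$-porous refinement: where porosity asks for one hole near each function, all but exponentially few of these perturbations are centres of holes. Porosity alone yields no such estimate (Remark \ref{rem}). We also find that, in contrast with \cite{pw2}, the limit of a random count is strongly convex, with a modulus depending only on $n$.

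The proof measures the number of proximal mappings near $T$ by an integral of a function of $DT$. This idea is borrowed from the variational principles for tilings and random surfaces \cite{ckp,shef}. Since no lattice model is available here, we multiply covering numbers by means of the greedy bound of Stein and Lov\'asz \cite{stein,lov}, as was done for products in \cite{mp,ahl}. The geometric point is that a segment of minimizers makes the Hessian of the Moreau envelope nearly singular on half of a surrounding cylinder. A one-dimensional defect therefore has an $n$-dimensional cost.

Section \ref{sec:prelim} collects notation, definitions and known facts. Section \ref{sec:ent} counts sets of proximal mappings. The main results are proved in Section \ref{sec:main}, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

This section fixes the setting and records the results that are used without proof.

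\subsection{Notation}

Let $\Gamma_0(\R^n)$ be the set of proper, lower semicontinuous, convex functions on $\R^n$. For such an $f$, the Moreau envelope $e_1f(x)$ is the minimum of $f+\frac12\|\cdot-x\|^2$, and the proximal mapping $P_1f(x)$ is the point where it is attained. Put
\[
\cP:=\{P_1f:f\in\Gamma_0(\R^n)\},\qquad \cP_M:=\{T\in\cP:\|T0\|\le M\}.
\]
We write $B_r$ for the closed ball of radius $r$ about $0$, $Q:=[0,1]^n$, $|\Omega|$ for Lebesgue measure, and $\|T\|_\Omega:=\sup_{x\in\Omega}\|Tx\|$. The symmetric matrices with eigenvalues in $[-\zeta,1+\zeta]$ form the set $\Sy_\zeta$, and $\Sy:=\Sy_0$. The semidefinite order is $\preceq$.

\subsection{Definitions}

Throughout, we fix $M\ge0$ and a weight $w$.

\begin{df}
A \emph{weight} is a continuous function $w$ on $\R^n$ with $w(x)\ge c_0(1+\|x\|)^q$ for some $c_0>0$ and $q>1$. For $T,S\in\cP$, let
\[
d_w(T,S):=\sup_x\frac{\|Tx-Sx\|}{w(x)},\qquad
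\rho(T,S):=\sum_{i=1}^\infty\frac1{2^i}\,\frac{\|T-S\|_{B_i}}{1+\|T-S\|_{B_i}}.
\]
\end{df}

The metric $\rho$ is that of \cite{pw}, and $w(x)=2^{\|x\|}$ gives its supremum analogue. The weights $1+\|x\|^q$ are used in \cite{brt}. Since $\|Tx-Sx\|\le\|T0-S0\|+2\|x\|$, both $d_w$ and $\rho$ induce uniform convergence on bounded sets.

\begin{df}
Let $N(\cA,\epsilon)$ be the least number of sets of $d_w$-diameter at most $\epsilon$ that cover $\cA$, and
\[
h(\cA):=\limsup_{\epsilon\to0}\epsilon^n\log N(\cA,\epsilon),\qquad
\underline h(\cA):=\liminf_{\epsilon\to0}\epsilon^n\log N(\cA,\epsilon).
\]
We write $N_\Omega$ and $h_\Omega$ when diameters are measured by $\|\cdot\|_\Omega$.
\end{df}

\begin{df}
An \emph{optimal $\epsilon$-partition} of a compact set $\cK\subset\cP$ is a partition into $N(\cK,\epsilon)$ \emph{cells} of $d_w$-diameter at most $\epsilon$. The \emph{proportion} $p_\epsilon(\cA\mid\cK)$ is the fraction of the cells that meet $\cA$. We abbreviate $p_\epsilon(\cA):=p_\epsilon(\cA\mid\cP_M)$.
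\end{df}

All results below hold for every choice of optimal partitions. The sets to be counted are the following.

\begin{df}
For $0<\delta\le1$, let
\[
\cE_\delta:=\{T\in\cP:\Fix T=\emptyset\text{ or }\diam\Fix T\ge\delta\}.
\]
For $\mu>0$ and $R\ge1$, let $\cD(\mu,\delta,R)$ be the set of $T\in\cP$ for which there are $x,y\in B_R$ with $\|x-y\|\ge\delta$ and
\[
\langle(x-Tx)-(y-Ty),x-y\rangle\le\mu\|x-y\|^2.
\]
\end{df}

\begin{df}
A subset $\cA$ of a metric space is \emph{porous} if for each $T\in\cA$ there is $\alpha>0$ such that, for all small $r$, the ball of radius $r$ about $T$ contains a ball of radius $\alpha r$ that misses $\cA$. A countable union of porous sets is \emph{$\sigma$-porous}.
\end{df}

\subsection{Facts}

\begin{fact}\cite{moreau}\label{moreau}
A mapping $T:\R^n\to\R^n$ belongs to $\cP$ if and only if it is nonexpansive and is the gradient of a convex function. Equivalently, $T$ is a Lipschitz gradient field with $DT\in\Sy$ almost everywhere.
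\end{fact}

Thus $\cP$ is convex, closed under locally uniform limits, and invariant under $T\mapsto\Id-T$. By the Arzel\`a--Ascoli theorem, $\cP_M$ is compact.

\begin{fact}\cite[Chapter 12]{bc}\label{env}
If $T=P_1f$, then $T$ and $\Id-T$ are firmly nonexpansive, $e_1f$ is convex with gradient $\Id-T$, and $\Fix T=\argmin f$ is closed and convex.
\end{fact}

\begin{fact}\cite[Theorems 8.6 and 27.2]{rock}\label{rec}
If a convex function $g:\R^n\to\R$ has no minimizer, then there is a unit vector $u$ such that $s\mapsto g(x+su)$ is nonincreasing for every $x$.
\end{fact}

\begin{fact}[Vitali]\label{vitali}
Let $O\subset\R^n$ be bounded and open. Suppose that a family of closed cubes in $O$ has arbitrarily small members containing almost any given point of $O$. Then finitely many disjoint members cover $O$ up to a set of arbitrarily small measure.
\end{fact}

\section{The Entropy of Sets of Proximal Mappings}\label{sec:ent}

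Our aim in this section is Corollary \ref{prop}, which bounds proportions in terms of an integral functional. We first show that there are few mappings that vary little in one direction.

\begin{lem}\label{code}
For $0<\eta\le1$, let $\mathcal L_\eta:=\{T\in\cP_0:\int_Q\|\partial_1T\|\le\eta\}$. There is $b=b(n)\ge1$ such that
\[
h_Q(\mathcal L_\eta)\le(6\sqrt n)^n\,\eta\log(eb/\eta).
\]
In particular, $K_0:=h_Q(\cP_0)=h_Q(\mathcal L_1)$ is finite.
\end{lem}
\textbf{Proof.} Divide $Q$ into $m^n$ cubes of side $1/m$, arranged in rows parallel to the first coordinate vector $v$. Let $T\in\mathcal L_\eta$. The means of $T$ over a cube $C$ and over the next cube in its row differ by
\[
m^n\int_C\int_0^{1/m}\partial_1T(x+sv)\,ds\,dx.
\]
Each difference has norm at most $1/m$, and the sum of all their norms is at most $\eta m^{n-1}$.

In each row, mark the first cube, and afterwards mark a cube whenever its mean is more than $1/m$ from that of the last marked cube. Apart from the first cubes, at most $\eta m^n$ cubes are marked. Label each cube by the mean over the last marked cube at or before it, rounded to $m^{-1}\mathbb Z^n$. On each cube, $T$ is within $3\sqrt n/m$ of the label. Two mappings with the same labels are therefore within $6\sqrt n/m$ on $Q$.

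The first label of a row has $O(m^n)$ possible values, so all first labels together have $e^{o(m^n)}$. Along a row the label changes only at marked cubes, and by at most $(2+\sqrt n)/m$. This leaves at most $b=b(n)$ values for each change. The number of patterns of changes is at most
\[
\sum_{j\le\eta m^n}\binom{m^n}{j}b^j\le(b/\eta)^{\eta m^n}(1+\eta)^{m^n}\le(eb/\eta)^{\eta m^n}.
\]
Take $m=\lceil6\sqrt n/\epsilon\rceil$.\qed

\medskip
For a cube $C=a+rUQ$ with $U$ orthogonal, define
\[
T^C(x):=r^{-1}U^\top\big(T(a+rUx)-Ta\big),\qquad\cA^C:=\{T^C:T\in\cA\}.
\]
By Fact \ref{moreau}, $T^C\in\cP_0$. For cubes written as $a+rQ$, we take $U=\Id$.

\begin{lem}\label{rules}
Let $\emptyset\ne\cA\subset\cP_M$.
\begin{itemize}
\item[a)] $h_C(\cA)\le|C|\,h_Q(\cA^C)$ for every cube $C$, and $h_\Omega(\cA)\le K_0|\Omega|$ for every compact $\Omega$.
\item[b)] There is $K_1=K_1(n,M,w)$ such that, if finitely many compact sets $\Omega_j$ cover $B_R$ and $R\ge1$, then
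\[
h(\cA)\le\sum_j(\min_{\Omega_j}w)^{-n}h_{\Omega_j}(\cA)+K_1R^{-n(q-1)}.
\]
\end{itemize}
\end{lem}
\textbf{Proof.} a) Fix $\tau\in(0,1)$. Cover the bounded set of values $Ta$ by $O(\epsilon^{-n})$ sets of diameter at most $\tau\epsilon$, and cover $\cA^C$ by sets of $\|\cdot\|_Q$-diameter at most $(1-\tau)\epsilon/r$. This gives $h_C(\cA)\le(1-\tau)^{-n}r^nh_Q(\cA^C)$, and we let $\tau\to0$. Common refinement of covers shows that $h_{\Omega\cup\Omega'}\le h_\Omega+h_{\Omega'}$. The second claim follows by covering $\Omega$ with finitely many cubes of total measure close to $|\Omega|$.

b) The number $L:=\sup_{\epsilon>0}\epsilon^n\log N_{B_1}(\cP_M,\epsilon)$ is finite, by a) and because the covering number is $1$ for $\epsilon\ge2M+2$. For $r\ge1$, the map $T\mapsto r^{-1}T(r\,\cdot)$ sends $\cP_M$ into itself. Hence $\log N_{B_r}(\cP_M,\epsilon)\le L(r/\epsilon)^n$, and
\[
\sum_{k\ge1}\log N_{B_{2^kR}}\big(\cP_M,c_0(2^{k-1}R)^q\epsilon\big)\le K_1R^{-n(q-1)}\epsilon^{-n}.
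\]
In particular, only finitely many of these covers have more than one member. Refine them together with minimal covers of $\cA$ by sets of $\|\cdot\|_{\Omega_j}$-diameter at most $\epsilon\min_{\Omega_j}w$. Since $w\ge c_0(2^{k-1}R)^q$ outside $B_{2^{k-1}R}$, the resulting sets have $d_w$-diameter at most $\epsilon$.\qed

\medskip
Regard $A\in\Sy$ as an element of $\cP_0$, and define its \emph{entropy density} by
\[
\sigma(A):=\inf\{h_Q(\cV):\cV\text{ is an open neighbourhood of $A$ in }\cP_0\}.
\]
By this definition, $\sigma$ is upper semicontinuous and $0\le\sigma\le K_0$.

\begin{lem}\label{sigma}
We have $\sigma(\frac12\Id)>0$. If $A\in\Sy$ has $0$ or $1$ as an eigenvalue, then $\sigma(A)=0$.
\end{lem}
\textbf{Proof.} Take a smooth $\psi\ne0$, supported in the interior of $Q$, with $\|D^2\psi\|\le\frac12$. Put $\beta:=\|\nabla\psi\|_Q$. Divide $Q$ into $m^n$ cubes $a+m^{-1}Q$, and on each of them either add $m^{-1}\nabla\psi(m(x-a))$ to $\frac12\Id$ or do not. The resulting $2^{m^n}$ members of $\cP_0$ are pairwise $\beta/m$ apart on $Q$. For large $m$, they lie in any given neighbourhood of $\frac12\Id$. Thus $\sigma(\frac12\Id)\ge(\beta/2)^n\log2$.

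Suppose that $Au=0$ with $\|u\|=1$. Choose $C=a+rUQ\supset Q$, where the first column of $U$ is $u$. For $T\in\cP_0$, write $G=T^C$. Since $B^2\preceq B$ for $B\in\Sy$,
\[
\Big(\int_Q\|\partial_1G\|\Big)^2\le\int_Q\partial_1G_1=\int_{[0,1]^{n-1}}\big(G_1(1,y)-G_1(0,y)\big)\,dy.
\]
The right side is continuous in $T$ and vanishes at $T=A$. So for each $\eta$, some neighbourhood $\cV$ of $A$ has $\cV^C\subset\mathcal L_\eta$. Then $\sigma(A)\le h_C(\cV)\le|C|\,h_Q(\mathcal L_\eta)$, which tends to $0$ with $\eta$. Finally, the isometry $T\mapsto\Id-T$ gives $\sigma(\Id-A)=\sigma(A)$.\qed

\medskip
Consequently, $\kappa:=\max\sigma$ is positive. Fix a matrix $A_*$ attaining it. The set $\{\sigma\ge\kappa/2\}$ is compact, so there is $\lambda=\lambda(n)\in(0,\frac12)$ such that
\begin{equation}\label{lambda}
\sigma(A)\ge\kappa/2\quad\Longrightarrow\quad\lambda\Id\preceq A\preceq(1-\lambda)\Id.
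\end{equation}
For $T\in\cP$, define
\[
H(T):=\int_{\R^n}\frac{\sigma(DT)}{w^n},\qquad
I(T):=H(A_*)-H(T)=\int_{\R^n}\frac{\kappa-\sigma(DT)}{w^n}.
\]
Call $a$ a \emph{regular point} of $T$ if $T$ is differentiable at $a$, $DT(a)\in\Sy$, and $a$ is a Lebesgue point of $\sigma(DT)w^{-n}$. Almost every point is regular, by the theorems of Rademacher and Lebesgue. At a regular point, $T^{a+rQ}\to DT(a)$ in $\cP_0$ as $r\to0$.

\begin{prop}\label{upper}
Let $\cA\subset\cP_M$ be nonempty and closed, and let $\gamma>\sup_{\cA}H$. Then $\cA$ has an open neighbourhood $\cW$ in $\cP_M$ with $h(\cW)<\gamma$.
\end{prop}
\textbf{Proof.} The value of $h$ on a finite union is its maximum on the parts. By compactness, we may therefore assume $\cA=\{T\}$. Fix $R\ge1$ and $\tau>0$. For each regular point $a$, choose an open neighbourhood $\cV_a$ of $DT(a)$ in $\cP_0$ with $h_Q(\cV_a)<\sigma(DT(a))+\tau w(a)^n$. For all small $r$, the cube $C=a+rQ$ satisfies $T^C\in\cV_a$ and
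\[
(\min_Cw)^{-n}|C|\,h_Q(\cV_a)\le\int_C\sigma(DT)w^{-n}+\tau|C|.
\]
By Fact \ref{vitali}, there are finitely many disjoint such cubes $C_j=a_j+r_jQ\subset B_R$ for which $B_R\setminus\bigcup_j\operatorname{int}C_j$ has measure less than $\tau$. The set
\[
\cW:=\{S\in\cP_M:S^{C_j}\in\cV_{a_j}\text{ for all }j\}
\]
is an open neighbourhood of $T$. Lemma \ref{rules} gives
\[
h(\cW)\le H(T)+\tau|B_R|+c_0^{-n}K_0\tau+K_1R^{-n(q-1)}.
\]
Choose $R$ large and then $\tau$ small.\qed

\medskip
For the lower bound we place independent perturbations in many small cubes. Covering numbers need not multiply under products, so we use the following form of the Stein--Lov\'asz bound \cite{stein,lov}.

\begin{lem}\label{greedy}
Suppose that the least number of sets of diameter at most $\epsilon$ covering a finite nonempty pseudometric space $X$ is $N$. Then there is a nonempty $Y\subset X$ such that each subset of $Y$ of diameter at most $\epsilon$ has at most $(1+\log\#X)\,\#Y/N$ elements.
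\end{lem}
\textbf{Proof.} Let $p$ be the minimum, over nonempty $Y\subset X$, of the largest fraction of $Y$ lying in one set of diameter at most $\epsilon$. Removing such sets greedily from $X$ leaves at most $e^{-pk}\#X$ points after $k$ steps. Hence $N\le1+p^{-1}\log\#X\le(1+\log\#X)/p$. Take a set $Y$ attaining the minimum.\qed

\medskip
We also need a cutoff estimate. Let $\chi$ be smooth and supported in a cube $\Omega\ni0$. If $\nabla\phi$ is Lipschitz and $\phi(0)=0$, then the product rule gives
\begin{equation}\label{cut}
\|D^2(\chi\phi)-\chi D^2\phi\|\le K_{\chi,\Omega}\|\nabla\phi\|_\Omega\quad\text{a.e.}
\end{equation}

\begin{lem}\label{tile}
Let $A\in\Sy$, $\zeta>0$ and $0<\gamma<\sigma(A)$. There are $\alpha>0$ and a finite nonempty family $(\psi_y)_{y\in Y}$ of functions with Lipschitz gradients, supported in the interior of $Q$, such that:
\begin{itemize}
\item[a)] $A+D^2\psi_y\in\Sy_\zeta$ a.e., for each $y$;
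\item[b)] if $Y'\subset Y$ and $\|\nabla\psi_y-\nabla\psi_{y'}\|_Q\le\alpha$ for all $y,y'\in Y'$, then $\#Y'\le e^{-\gamma\alpha^{-n}}\#Y$.
\end{itemize}
\end{lem}
\textbf{Proof.} Choose $\tau\in(0,1)$ so that, with $\ell:=1+2\tau$, we have $\gamma':=\gamma\ell^n(1-\tau)^{-n}<\sigma(A)$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $Q$ and supported in $(-\tau,1+\tau)^n$. For $T\in\cP_0$, define $\phi_T$ by $\nabla\phi_T=T-A$ and $\phi_T(0)=0$. Then $A+\chi D^2\phi_T=(1-\chi)A+\chi DT\in\Sy$ a.e. By \eqref{cut}, there is an open neighbourhood $\cV$ of $A$ in $\cP_0$ such that $A+D^2(\chi\phi_T)\in\Sy_\zeta$ a.e.\ for all $T\in\cV$.

As $K_0<\infty$, there are sets $X_\epsilon\subset\cV$ with $\log\#X_\epsilon=O(\epsilon^{-n})$ such that each member of $\cV$ is within $\tau\epsilon/2$ of $X_\epsilon$ in $\|\cdot\|_Q$. Enlarging the members of a cover shows that $N_Q(X_\epsilon,(1-\tau)\epsilon)\ge N_Q(\cV,\epsilon)$. Since $h_Q(\cV)>\gamma'$, we can fix $\epsilon$ with
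\[
(1+\log\#X_\epsilon)/N_Q(\cV,\epsilon)\le e^{-\gamma'\epsilon^{-n}}.
\]
Apply Lemma \ref{greedy} to $X_\epsilon$ at diameter $(1-\tau)\epsilon$ to obtain $Y$. Put
\[
\alpha:=(1-\tau)\epsilon/\ell,\qquad
\psi_T(x):=\ell^{-2}(\chi\phi_T)\big(\ell x-(\tau,\dots,\tau)\big)\quad(T\in Y).
\]
Then a) holds. A set $Y'$ as in b) has $\|\cdot\|_Q$-diameter at most $\ell\alpha=(1-\tau)\epsilon$, because $\chi=1$ near $Q$. Since $\gamma'\epsilon^{-n}=\gamma\alpha^{-n}$, b) follows.\qed

\begin{prop}\label{lower}
Let $T,T_1\in\cP$, let $O\subset\R^n$ be open, and let $\cA\subset\cP_M$. Assume that:
\begin{itemize}
\item[i)] on each compact subset of $O$, $\beta\Id\preceq DT_1\preceq(1-\beta)\Id$ a.e.\ for some $\beta>0$;
\item[ii)] for each $t\in(0,1)$, $\cA$ contains every $S\in\cP$ that agrees with $(1-t)T+tT_1$ outside a compact subset of $O$.
\end{itemize}
Then $\underline h(\cA)\ge\int_O\sigma(DT)w^{-n}$.
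\end{prop}
\textbf{Proof.} Fix $t\in(0,1)$, $\tau\in(0,\frac12)$ and a bounded open set $O'$ with closure in $O$. Take $\beta$ from i) for this closure, and put $\zeta:=t\beta$. Call a Lipschitz gradient field $F$ \emph{admissible} if $F=T$ outside a compact subset of $O'$ and $DF\in\Sy_\zeta$ a.e. For admissible $F$, the mapping $(1-t)F+tT_1$ has derivative in $\Sy$ a.e. It belongs to $\cA$ by Fact \ref{moreau} and ii).

We first make $T$ affine on some cubes. Take a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on $Q':=[\tau,1-\tau]^n$. Let $a\in O'$ be regular, $A=DT(a)$ and $C=a+rQ$. Define $\phi$ by $\nabla\phi=A-T^C$ and $\phi(0)=0$. The gradient field
\begin{equation}\label{flatten}
x\mapsto Tx+r\nabla(\chi\phi)\big((x-a)/r\big)
\end{equation}
equals $T$ outside $C$ and has derivative $A$ inside $a+rQ'$. For all small $r$, its derivative lies in $\Sy_\zeta$ a.e.\ by \eqref{cut}, the cube $C$ lies in $O'$, and
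\[
\sigma(A)(\max_Cw)^{-n}|C|\ge\int_C\sigma(DT)w^{-n}-\tau|C|.
\]
Fact \ref{vitali} provides finitely many disjoint such cubes $C_j$, with matrices $A_j$ and $w_j:=\max_{C_j}w$, for which
\begin{equation}\label{riemann}
\sum_j\sigma(A_j)w_j^{-n}|C_j|\ge\int_{O'}\sigma(DT)w^{-n}-\tau(1+|O'|).
\end{equation}
Discard the cubes with $\sigma(A_j)=0$, and make the change \eqref{flatten} in the others. The result is an admissible $F_0$ whose derivative is $A_j$ on a cube $C_j'\subset C_j$ of measure $(1-2\tau)^n|C_j|$.

Next, apply Lemma \ref{tile} to $A_j$, $\zeta$ and $\gamma_j:=(1-\tau)\sigma(A_j)$, obtaining $\alpha_j$ and $Y_j$. Given a small $\epsilon$, put $s_j:=w_j\epsilon/((1-t)\alpha_j)$. Place in $C_j'$ a grid of $m_j=(1+o(1))|C_j'|s_j^{-n}$ cubes $z+s_jQ$. On each grid cube add $s_j\nabla\psi_y((x-z)/s_j)$ to $F_0$, choosing the indices $y\in Y_j$ uniformly and independently. The result $F$ is admissible, so $S:=(1-t)F+tT_1$ is a random member of $\cA$.

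If two outcomes $S$ are within $\epsilon$ in $d_w$, then their indices on each grid cube in $C_j'$ satisfy
\[
\|\nabla\psi_y-\nabla\psi_{y'}\|_Q\le\frac{w_j\epsilon}{(1-t)s_j}=\alpha_j.
\]
By Lemma \ref{tile} and independence, each set of diameter at most $\epsilon$ contains $S$ with probability at most $\exp(-\sum_jm_j\gamma_j\alpha_j^{-n})$. Therefore $\log N(\cA,\epsilon)\ge\sum_jm_j\gamma_j\alpha_j^{-n}$, and
\[
\underline h(\cA)\ge(1-t)^n(1-\tau)(1-2\tau)^n\sum_j\sigma(A_j)w_j^{-n}|C_j|.
\]
Use \eqref{riemann}, let $\tau,t\to0$, and let $O'$ increase to $O$.\qed

\begin{cor}\label{prop}
If $\cA\subset\cP_M$ is nonempty and closed, then
\[
\underline h(\cA)-H(A_*)\le\liminf_{\epsilon\to0}\epsilon^n\log p_\epsilon(\cA)
\le\limsup_{\epsilon\to0}\epsilon^n\log p_\epsilon(\cA)\le-\inf_{\cA}I.
\]
\end{cor}
\textbf{Proof.} Proposition \ref{upper}, together with Proposition \ref{lower} for $T=T_1=A_*$ and $O=\R^n\setminus\{0\}$, gives $\epsilon^n\log N(\cP_M,\epsilon)\to H(A_*)$. At least $N(\cA,\epsilon)$ cells meet $\cA$, which proves the first inequality.

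Let $\gamma$ and $\cW$ be as in Proposition \ref{upper}. For small $\epsilon$, the cells meeting the compact set $\cA$ lie in $\cW$. There are at most $N(\cW,\epsilon)$ of them, since otherwise replacing them by a minimal cover of $\cW$ would contradict optimality. Let $\gamma$ decrease to $\sup_{\cA}H$.\qed

\section{Main Results}\label{sec:main}

To apply Corollary \ref{prop} to $\cE_\delta$, we check that this set is closed, estimate the infimum of $I$ on it, and show that the two ends of the corollary agree. From now on, $\theta:=\lambda/6$. This number depends only on $n$.

\begin{lem}\label{fix}
\begin{itemize}
\item[a)] The sets $\cE_\delta$ and $\cD(\mu,\delta,R)$ are closed.
\item[b)] If $T\in\cP\setminus\cD(\mu,\delta,R)$ and $R\ge1+\|T0\|/\mu$, then $T\notin\cE_\delta$ and $\Fix T\subset B_R$.
\end{itemize}
\end{lem}
\textbf{Proof.} Let $S=P_1f$, let $K$ be compact and convex, and let $z\in\operatorname{int}K$. We claim that
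\begin{equation}\label{trap}
\langle x-Sx,x-z\rangle>0\text{ on }\partial K\quad\Longrightarrow\quad\emptyset\ne\Fix S\subset K.
\end{equation}
Indeed, $e_1f$ decreases from each boundary point towards $z$. It therefore attains its minimum over $K$ at an interior point, which is fixed by $S$. The convex set $\Fix S$ misses $\partial K$, so it lies in $K$.

a) Let $T\notin\cE_\delta$ and $z\in\Fix T$. Choose $r>0$ so that $K:=\Fix T+B_r$ has diameter less than $\delta$. On $\partial K$, Fact \ref{env} gives $\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2>0$. By compactness, \eqref{trap} applies to every $S$ near $T$, so $S\notin\cE_\delta$. The set $\cD(\mu,\delta,R)$ is closed because the pairs $(x,y)$ in its definition range over a compact set.

b) For $\|x\|=R$, we have $\langle x-Tx,x\rangle>\mu R^2-\|T0\|R>0$. So $\emptyset\ne\Fix T\subset B_R$ by \eqref{trap}. Two fixed points at distance at least $\delta$ would put $T$ in $\cD(\mu,\delta,R)$.\qed

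\begin{lem}\label{cost}
For each $R\ge1$ there is $c_R=c_R(n,w)>0$ such that $I(T)\ge c_R\delta^n$ for all $\delta\in(0,1]$ and $T\in\cD(\theta,\delta,R)$.
\end{lem}
\textbf{Proof.} Take $x,y$ from the definition of $\cD(\theta,\delta,R)$. Put $\ell:=\|y-x\|$, $u:=(y-x)/\ell$ and $G:=\Id-T$. The cylinder
\[
Z:=\{x+su+v:0\le s\le\ell,\ v\perp u,\ \|v\|\le\theta\ell\}
\]
lies in $B_{2R}$. Its measure is $\omega\theta^{n-1}\ell^n$, where $\omega$ is the volume of the unit ball of $\R^{n-1}$ (and $\omega=1$ if $n=1$). Since $G$ is nonexpansive,
\[
\langle G(y+v)-G(x+v),u\rangle\le\theta\ell+2\|v\|\le3\theta\ell\qquad(\|v\|\le\theta\ell).
\]
By Fubini's theorem, the nonnegative function $1-\langle DT\,u,u\rangle$ has mean at most $3\theta=\lambda/2$ over $Z$. It is therefore less than $\lambda$ on at least half of $Z$. There $\sigma(DT)<\kappa/2$, by \eqref{lambda}. The integrand of $I$ is nonnegative everywhere, so
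\[
I(T)\ge\tfrac14\kappa\,\omega\theta^{n-1}(\max_{B_{2R}}w)^{-n}\delta^n.
\]
This is the required bound.\qed

\begin{lem}\label{example}
There is $C=C(n,w)$ such that, for each $\delta\in(0,1]$, some $T\in\cP_0$ has $\Fix T\supset B_\delta$ and $I(T)\le C\delta^n$.
\end{lem}
\textbf{Proof.} Let $B:=\Id-A_*$, so that $\lambda\Id\preceq B\preceq(1-\lambda)\Id$. Define $g$ on $[0,\infty)$ by $g(0)=0$ and
\[
g'(s)=\min\Big\{s,\ \frac{\max\{s-\delta,0\}}{1-\lambda}\Big\}.
\]
Both $g''(s)$ and $g'(s)/s$ lie in $[0,1/(1-\lambda)]$ a.e. Hence $\phi(x):=g(\|B^{1/2}x\|)$ satisfies $0\preceq D^2\phi\preceq B/(1-\lambda)\preceq\Id$ a.e., and $T:=\Id-\nabla\phi$ belongs to $\cP$. It fixes $B_\delta$ pointwise. Since $g'(s)=s$ for $s\ge\delta/\lambda$, we have $Tx=A_*x$ for $\|x\|\ge\lambda^{-3/2}\delta$. Thus $I(T)\le\kappa c_0^{-n}|B_{\lambda^{-3/2}\delta}|$.\qed

\begin{lem}\label{attain}
For every $T\in\cE_\delta\cap\cP_M$, we have $\underline h(\cE_\delta\cap\cP_M)\ge H(T)$.
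\end{lem}
\textbf{Proof.} We apply Proposition \ref{lower} with $\cA=\cE_\delta\cap\cP_M$.

Suppose first that $T$ has fixed points $a,b$ with $\|a-b\|\ge\delta$. Let $F$ be the segment $[a,b]$ if $M>0$, and the convex hull of $\{0,a,b\}$ if $M=0$. Then $F\subset\Fix T$. Being compact and convex, $F$ is the intersection of a sequence of closed balls. Let $\Pi_k\in\cP$ be the projections onto these balls, and set
\[
T_1:=(1-s)\Id+s\sum_{k\ge1}2^{-k}\Pi_k,\qquad O:=\R^n\setminus(F\cup\{0\}).
\]
The series converges locally uniformly because each $\Pi_k$ fixes $a$. So $T_1\in\cP$, and $T_1$ fixes $F$ pointwise. Choose $s\in(0,1)$ so small that $\|T_10\|\le M$; this is automatic if $M=0$.

We have $DT_1\succeq(1-s)\Id$. Near any point outside the $k$th ball, $\|D\Pi_k\|$ is bounded by a constant less than $1$. Thus i) holds. Every $S$ in ii) fixes $F$ pointwise and has $\|S0\|\le M$, so ii) holds. Finally, $DT=\Id$ a.e.\ on $F$, so Lemma \ref{sigma} gives $\int_O\sigma(DT)w^{-n}=H(T)$.

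Suppose now that $\Fix T=\emptyset$, which forces $M>0$. By Facts \ref{env} and \ref{rec}, there is a unit vector $u$ with $\langle x-Tx,u\rangle\le0$ for all $x$. The smooth function
\[
\phi(x):=\log\big(1+e^{-\langle x,u\rangle}\big)+\tfrac12\|x-\langle x,u\rangle u\|^2
\]
satisfies $0\prec D^2\phi\preceq\Id$ and $\langle\nabla\phi,u\rangle<0$. Put $O:=\R^n\setminus\{0\}$ and $T_1:=\Id-s\nabla\phi$, with $s\in(0,1)$ so small that $\|T_10\|\le M$. Then i) holds. For $S$ as in ii), the function $\langle x-Sx,u\rangle$ is negative outside a compact set. It is nondecreasing in the direction $u$, because $\Id-S$ is monotone. It is therefore negative everywhere, and $\Fix S=\emptyset$. Also $\|S0\|\le M$, so ii) holds.\qed

\medskip
The main theorems now follow. Since $P_1f$, $\partial f$ and the class of $f$ modulo constants determine one another \cite{pw}, they may equally be read as statements about zeros of subdifferentials or minimizers of convex functions.

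\begin{thm}\label{main}
Let $n\ge1$, $M\ge0$, and let $w$ be a weight. There are $c,C>0$, depending only on $n,M,w$, such that for every $\delta\in(0,1]$ and every choice of optimal partitions of $\cP_M$,
\[
\lim_{\epsilon\to0}\epsilon^n\log p_\epsilon(\cE_\delta)=-I_\delta,
\qquad\text{where}\quad I_\delta:=\inf_{\cE_\delta\cap\cP_M}I,
\]
and
\[
c\delta^n\le I_\delta\le C\delta^n.
\]
\end{thm}
\textbf{Proof.} By Lemma \ref{fix}(a), Corollary \ref{prop} applies to $\cE_\delta\cap\cP_M$. By Lemma \ref{attain}, its first term is at least $-I_\delta$, so the limit exists and equals $-I_\delta$. With $R:=1+M/\theta$, Lemma \ref{fix}(b) gives $\cE_\delta\cap\cP_M\subset\cD(\theta,\delta,R)$. Lemmas \ref{cost} and \ref{example} then give the two bounds.\qed

\begin{rem}\label{rem}\upshape
\begin{itemize}
\item[a)] Porosity gives no bound of this kind. For $v\ne0$, the closed set $\cA=\{T\in\cP:Tv=A_*v\}$ is porous, as one sees by adding small constant vectors. Yet $\epsilon^n\log p_\epsilon(\cA)\to0$, by Corollary \ref{prop} and Proposition \ref{lower} with $T=T_1=A_*$ and $O=\R^n\setminus\{0,v\}$.
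\item[b)] For $n=1$, we have $\kappa=\sigma(\frac12)=\log2$. Indeed, $K_0=\log2$ by the count of $1$-Lipschitz functions in \cite{kt}, applied to $2T-\Id$. Conversely, the $2^m$ paths from $0$ with slope $0$ or $1$ on steps of length $1/m$ are pairwise at least $1/m$ apart, and most of them are close to $x/2$. Take $M=0$ and $w(x)=1+x^2$. The infimum $I_\delta$ is attained by slope $1$ on $[0,\delta]$ and slope $\frac12$ elsewhere. Hence
\[
p_\epsilon(\cE_\delta)=2^{-(\arctan\delta+o(1))/\epsilon}.
\]
\end{itemize}
\end{rem}

Convex combinations of proximal mappings correspond to proximal averages of functions \cite{bglw}. The next theorem shows that exceptions remain exponentially rare among the proximal averages that perturb a given function, however slightly.

\begin{thm}\label{local}
Let $T_0\in\cP$, $t\in(0,1]$ and $\cK:=(1-t)T_0+t\cP_M$. For all $R\ge1$ and $\delta\in(0,1]$,
\[
\limsup_{\epsilon\to0}\epsilon^n\log p_\epsilon\big(\cD(t\theta,\delta,R)\mid\cK\big)\le-c_R(t\delta)^n.
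\]
If $R\ge1+(\|T_00\|+M)/(t\theta)$, the same bound holds for $p_\epsilon(\cE_\delta\mid\cK)$.
\end{thm}
\textbf{Proof.} The map $\Phi(S):=(1-t)T_0+tS$ multiplies $d_w$ by $t$. An optimal $\epsilon$-partition of $\cK$ is thus the image of an optimal $(\epsilon/t)$-partition of $\cP_M$. Since $\Id-T_0$ is monotone, $\Phi(S)\in\cD(t\theta,\delta,R)$ implies $S\in\cD(\theta,\delta,R)$. The first claim follows from Corollary \ref{prop} and Lemmas \ref{fix}(a) and \ref{cost}. The second follows from Lemma \ref{fix}(b).\qed

\medskip
As $t\to0$, the set $\cK$ shrinks to $T_0$. So each closed set $\cE_\delta$ is nowhere dense, which recovers the main theorem of \cite{pw}. We also obtain the counterpart for $(\cP,\rho)$ of the porosity theorems of \cite{ilr,brt}. The truncation in its proof is in the spirit of \cite{brt}.

\begin{cor}
The set of $T\in\cP$ for which $\Fix T$ is not a singleton is $\sigma$-porous in $(\cP,\rho)$.
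\end{cor}
\textbf{Proof.} Fix $T_0=P_1f$ and an integer $m\ge\|T_00\|$. For $k\ge1$, let $\cA_k$ consist of the mappings with two fixed points in $B_k$ at distance at least $1/k$. Every $T\in(1-t)T_0+t\cP_0$ has $\rho(T,T_0)\le(m+4)t$. By Theorem \ref{local}, all but an exponentially small proportion of these $T$ lie outside $\cD(t\theta,1/k,k)$. For such a $T$, and for $S\in\cA_k$ with corresponding fixed points $x,y$,
\[
t\theta\|x-y\|^2<\langle(Sx-Tx)-(Sy-Ty),x-y\rangle\le2\|S-T\|_{B_k}\|x-y\|.
\]
Hence $\rho(S,T)\ge2^{-k}t\theta/(4k)$. As $t\in(0,1]$ is arbitrary, $\cA_k$ is porous.

It remains to treat the mappings without fixed points. For $j\ge1$, let $T$ be the proximal mapping of $f$ plus the indicator function of $B_{j+m}$. Since $T_0(B_j)\subset B_{j+m}$, we have $T=T_0$ on $B_j$ and $\rho(T,T_0)\le2^{-j}$. If $\rho(S,T)<2^{-j-m-2}$, then $\|S-T\|_{B_{j+m+1}}<1$. So $S$ maps $B_{j+m+1}$ into itself and has a fixed point, by Brouwer's theorem. This set is therefore porous too.\qed

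\medskip
Finally, the count supplies a rate for the proximal point iteration, whose generic convergence was the main tool of \cite{pw}.

\begin{cor}
\begin{itemize}
\item[a)] For each $s>0$ there is $c>0$ with the following property. For $\delta\in(0,1]$ and all sufficiently small $\epsilon$, all but a fraction $e^{-c(\delta/\epsilon)^n}$ of the cells of $\cP_M$ consist of mappings $T\notin\cE_\delta$ such that
\[
\|T^kx-z\|\le\max\{\delta,(1-\theta)^{k/2}\|x-z\|\}\qquad(x\in B_s,\ z\in\Fix T,\ k\ge0).
\]
\item[b)] For each $k$, choose a cell uniformly at random from an optimal $(1/k)$-partition of $\cP_M$, and let $T_k$ be any member of it. Almost surely, every cluster point of $(T_k)$ is the proximal mapping of a function that is strongly convex with modulus $\theta$, and so has exactly one minimizer.
\end{itemize}
\end{cor}
\textbf{Proof.} a) Put $R_0:=1+M/\theta$ and $R:=s+2R_0$. By Theorem \ref{local} with $t=1$, it suffices to consider $T\in\cP_M\setminus\cD(\theta,\delta,R)$. Lemma \ref{fix}(b), applied with $R_0$, gives $T\notin\cE_\delta$ and $z\in B_{R_0}$. The distances $\|T^kx-z\|$ do not increase, so the iterates stay in $B_R$. As long as $y=T^kx$ satisfies $\|y-z\|\ge\delta$,
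\[
\|Ty-z\|^2\le\langle Ty-z,y-z\rangle\le(1-\theta)\|y-z\|^2.
\]

b) By Theorem \ref{local} and the Borel--Cantelli lemma, almost surely, for each $j$ we have $T_k\notin\cD(\theta,1/j,j)$ for all large $k$. A cluster point $T=P_1f$ then satisfies $\langle Tx-Ty,x-y\rangle\le(1-\theta)\|x-y\|^2$ for all $x,y$. Hence $DT\preceq(1-\theta)\Id$ a.e., so $T/(1-\theta)$ belongs to $\cP$ and is firmly nonexpansive. This gives
\[
\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge\frac{\theta}{1-\theta}\|Tx-Ty\|^2.
\]
The pairs $(Tx,x-Tx)$ make up the graph of $\partial f$. So $\partial f$ is strongly monotone, and $f$ is strongly convex, with modulus $\theta$.\qed

\section{Conclusion}\label{sec:conc}

At resolution $\epsilon$, the convex functions with no minimizer, or with minimizers at least $\delta$ apart, make up a proportion whose logarithm has exact order $-(\delta/\epsilon)^n$. The local form of the upper bound contains the Baire category theorem of \cite{pw}. Three questions are left open.
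\begin{itemize}
\item[1)] We let $\epsilon\to0$ with $\delta$ fixed. Does the upper bound persist when $\delta$ is only slightly larger than $\epsilon$?
\item[2)] Our cells are measured by the metrics $d_w$, and Theorem \ref{local} concerns homothetic copies of $\cP_M$. Do similar estimates hold for cells measured by $\rho$, or inside arbitrary balls?
\item[3)] Is $\frac12\Id$ the only maximizer of $\sigma$? If so, nearly all convex functions in this count are close to $\frac12\|\cdot\|^2$ plus an affine function.
\end{itemize}

\end{document}
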